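\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{On Two-Sided Boundary Controllability of One-Dimensional Wave Equations with Interior Degeneration: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Kogut, Kupenko, and Leugering on the exact controllability of $y_{tt}-(a(x)y_x)_x=0$ by Dirichlet controls at both ends of an interval, where $a$ may vanish at the interior point $x=1$. We assume that $a$ is continuous, is positive and $C^1$ away from this point, and satisfies $(x-1)a'\le\mu a$ with $0\le\mu<2$. The terms that integration by parts produces near the degeneration have a favourable sign, so we discard them instead of computing their limits. The observability estimate then needs no trace theorem at $x=1$ and no distinction between weak and strong degeneration, and it comes with a smaller explicit time. A supplementary argument gives controllability in every time greater than twice the longer travel time from an end to $x=1$. This threshold is optimal when $1/a$ is not integrable.
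\end{abstract}

\begin{keywords}
Degenerate wave equation, interior degeneration, sidewise energy, boundary observability, exact controllability.
\end{keywords}

\begin{AMS}
35L80, 93B05, 93B07.
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{On Boundary Controllability of Degenerate Wave Equations}{A Short Proof}

\section{Introduction}
\label{S1}

This note concerns the boundary controllability of a string whose stiffness vanishes at an interior point. Given $c<1<d$, we write
\[
\Omega=(c,d),\qquad \Omega_1=[c,1),\qquad \Omega_2=(1,d],\qquad \xi(x)=x-1.
\]
Throughout, $a:\overline\Omega\to\mathbb{R}$ is a weight such that
\begin{enumerate}
\item[(H1)] $a\in C(\overline\Omega)\cap C^1(\Omega_1\cup\Omega_2)$ and $a>0$ on $\Omega_1\cup\Omega_2$;
\item[(H2)] $\xi a'\le\mu a$ on $\Omega_1\cup\Omega_2$ for some constant $\mu\in[0,2)$.
\end{enumerate}
A typical example is the weight equal to $|x-1|^{p_i}$ on $\Omega_i$, with $0<p_i<2$ and $\mu=\max\{p_1,p_2\}$. The degeneration is called weak if $1/a\in L^1(\Omega)$, and strong otherwise.

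The system to be controlled is
\begin{gather}
\label{1.1}
y_{tt}-(a(x)y_x)_x=0\quad\text{in }(0,T)\times\Omega,\\
\label{1.2}
y(t,c)=f_c(t),\quad y(t,d)=f_d(t)\quad\text{on }(0,T),\\
\label{1.3}
y(0,\cdot)=y_0,\quad y_t(0,\cdot)=y_1\quad\text{in }\Omega.
\end{gather}
The controls $f_c,f_d\in L^2(0,T)$ prescribe the displacement of the two ends, and the task is to bring the string to rest in spite of the defect at $x=1$.

For a general weight degenerating at an end point, the corresponding problem was solved by Alabau-Boussouira, Cannarsa, and Leugering \cite{ACL} by the multiplier method. For the weight $x^p$ on $(0,1)$, the sharp time $4/(2-p)$ was obtained spectrally in \cite{ZG} and by multipliers in \cite{AMS}. Kogut, Kupenko, and Leugering \cite{KKL} carried the method of \cite{ACL} over to an interior defect. Their main result \cite[Theorem~5.5]{KKL} is the null controllability of \eqref{1.1}--\eqref{1.3} for $T$ greater than an explicit time $T_a$, and it rests on the observability estimate \cite[Theorem~4.3]{KKL}. See \cite{AST,BC} for later work on interior degeneration.

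Much of the effort in these multiplier proofs goes into integrating by parts up to the degenerate point. In \cite{KKL} one first proves two Friedrichs inequalities and determines the limits at $x=1$ of $|\xi|u^2$, $au'$, $|\xi|a(u')^2$, and $a\varphi'u$, with separate theorems for weak and strong degeneration. The limits are then used to obtain the semigroup, the conservation of energy, and two multiplier identities. The proofs in \cite{ACL,AMS} rely on trace lemmas of the same kind. In the recent multidimensional papers \cite{YG,YZ}, such lemmas are replaced by a family of nondegenerate problems and a convergence theorem for their solutions and normal derivatives.

Our purpose is to show that in one dimension the estimates require neither device. Observability is an inequality, so no identity is needed. If we stop integrating at distance $\varepsilon$ from the defect, the terms left there are $\varepsilon$ times an energy density. They are nonnegative and can be dropped, whatever the solution does at $x=1$. We apply this observation (Lemma~\ref{L2.1}) twice, and obtain under (H1)--(H2) exact controllability for
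\begin{equation}
\label{1.4}
T>T_0:=\frac{4R}{2-\mu},\qquad\text{where}\quad
R:=\max\left\{\frac{1-c}{\sqrt{a(c)}},\frac{d-1}{\sqrt{a(d)}}\right\}.
\end{equation}
This contains the theorem of \cite{KKL}: whenever $T_a$ is finite, the hypotheses made there imply (H1)--(H2) and $T_0<T_a$.

The individual tools are known. The combination $2\xi w_x+\frac{\mu}{2}w$ that appears below is the multiplier of \cite{ACL,KKL}. Estimating it as a whole is Komornik's idea \cite{Kom}, used for power weights in \cite{AMS}, which is the argument closest to ours. The sidewise energy is a standard tool for nondegenerate strings \cite{FZ,Z}, and the passage from observability to control is the method of Lions \cite{Lions}. A term at the degeneration is dropped by sign in the proof of Hardy's inequality in \cite[Proposition~2.2]{ACL} and \cite[Lemma~2.4]{KKL}, and on the artificial Dirichlet boundary of the approximate problems in \cite{YZ}. What we add is that the same step applies to the sidewise energy of the degenerate solution itself. Together with the variational definition of the operator, this removes the trace theory from all the estimates.

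Section~\ref{S2} contains the two lemmas we need. In Section~\ref{S3} we define the solutions and check that they are those of \cite{KKL}. Observability is proved in Section~\ref{S4} and controllability in Section~\ref{S5}. Section~\ref{S6}, on which nothing else depends, lowers the time further.

\section{Preliminaries}
\label{S2}

All functions are real valued, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. Put $\|u\|_V=\|\sqrt a\,u'\|$. Let $W$ be the space of all $u\in L^2(\Omega)$ that are locally absolutely continuous on $\Omega_1$ and on $\Omega_2$ and satisfy $\|u\|_V<\infty$ and $u(c)=u(d)=0$. It is a Hilbert space with the norm $(\|u\|^2+\|u\|_V^2)^{1/2}$. We fix any closed subspace $V$ with
\[
C_c^\infty(\Omega)\subset V\subset W.
\]
Each of the intermediate Hilbert spaces $V^1_{a,0}(\Omega)$ of \cite{KKL} is of this kind.

By (H2), the derivative $(\xi^2/a)'=\xi(2a-\xi a')/a^2$ has the sign of $\xi$. So $\xi^2/a$ is largest at $c$ or at $d$, that is,
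\begin{equation}
\label{2.1}
\xi^2\le R^2a\quad\text{on }\overline\Omega.
\end{equation}

\begin{lemma}
\label{L2.1}
Let $g\ge0$ be locally absolutely continuous on $\Omega_1$ and on $\Omega_2$, and suppose that $(\xi g)'\ge h$ a.e., where $h\in L^1(\Omega)$. Then
\[
\int_\Omega h\,dx\le(1-c)g(c)+(d-1)g(d).
\]
\end{lemma}
\begin{proof}
For small $\varepsilon>0$, integration over $(c,1-\varepsilon)\cup(1+\varepsilon,d)$ gives
\[
\int_{|\xi|>\varepsilon}h\,dx\le(1-c)g(c)+(d-1)g(d)-\varepsilon g(1-\varepsilon)-\varepsilon g(1+\varepsilon).
\]
Drop the last two terms and let $\varepsilon\to0$.
\end{proof}

\begin{lemma}
\label{L2.2}
For $u\in V$ and $0\le\beta\le1$,
\begin{equation}
\label{2.2}
\|2\xi u'+\beta u\|^2+\beta(2-\beta)\|u\|^2\le4\|\xi u'\|^2\le4R^2\|u\|_V^2.
\end{equation}
\end{lemma}
\begin{proof}
The second inequality follows from \eqref{2.1}. Lemma~\ref{L2.1} with $g=u^2$ and $h=u^2+2\xi uu'$ gives $2(\xi u',u)\le-\|u\|^2$. The first inequality follows by expanding the square.
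\end{proof}

Taking $\beta=1$ we get $\|u\|\le2R\|u\|_V$, so $\|\cdot\|_V$ is an equivalent norm on $V$.

\section{On Well-Posedness of the Transmission Problem}
\label{S3}

The symmetric form $\int_\Omega au'v'\,dx$ with domain $V$ is closed, coercive, and densely defined in $L^2(\Omega)$. By the representation theorems for such forms \cite[Chapter~VI, \S2]{Kato}, there is a positive, boundedly invertible, self-adjoint operator $A$ in $L^2(\Omega)$ with $D(A^{1/2})=V$, $\|A^{1/2}v\|=\|v\|_V$, and
\begin{equation}
\label{3.1}
(Au,v)=\int_\Omega au'v'\,dx,\quad\forall\,u\in D(A),\ v\in V.
\end{equation}
Taking $v\in C_c^\infty(\Omega)$ shows that $au'\in W^{1,2}(\Omega)$ and $Au=-(au')'$ for $u\in D(A)$.

The \emph{mild solution} of the uncontrolled problem with data $(w_0,w_1)\in V\times L^2(\Omega)$ is
\[
w(t)=\cos(tA^{1/2})w_0+A^{-1/2}\sin(tA^{1/2})w_1,\quad t\in\mathbb{R}.
\]
By the spectral theorem, the maps $(w_0,w_1)\mapsto(w(t),w_t(t))$ form a unitary group on $V\times L^2(\Omega)$. In particular, the energy
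\[
E_w=\tfrac12\left(\|w_t(t)\|^2+\|w(t)\|_V^2\right)
\]
does not depend on $t$.

We call $w$ \emph{smooth} if $w_0,w_1\in\bigcap_kD(A^k)$. Such data are dense in $V\times L^2(\Omega)$. A smooth solution belongs to $C^\infty(\mathbb{R};D(A))$, so $w$, $aw_x$, and their time derivatives are continuous on $\mathbb{R}\times\Omega_i$. Since $(aw_x)_x=w_{tt}$, it follows that $w\in C^2(\mathbb{R}\times\Omega_i)$ for $i=1,2$. Moreover, \eqref{3.1} gives $\frac{d}{dt}(w_t,w)=\|w_t\|^2-\|w\|_V^2=2E_w-2\|w\|_V^2$, whence
\begin{equation}
\label{3.2}
\int_0^T\|w\|_V^2\,dt=TE_w-\tfrac12\big[(w_t,w)\big]_0^T.
\end{equation}

\begin{remark}
\label{R3.1}
{\rm
In \cite{KKL}, transmission conditions at $x=1$ are written into the domain of the generator. Our estimates do not use them, but every $u\in D(A)$ satisfies them, by the following argument from \cite[Proposition~2.5]{ACL}.

If $1/a\in L^1(\Omega)$, the conditions say that $u$ and $au'$ are continuous at $1$. This holds because the spaces of \cite{KKL} lie in $W^{1,1}(\Omega)$ and $au'\in W^{1,2}(\Omega)$.

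If $1/a\notin L^1(\Omega)$, they say that $au'\to0$ and $qu\to0$ as $x\to1$, where $q=a\varphi'\in W^{1,2}(\Omega)$ and $\sqrt a\,\varphi'\in L^2(\Omega)$. Since $q^2/a$ is integrable, $q(1)=0$, and the choice $\varphi=u$ gives the first condition. It also follows that $q^2\le C|\xi|$. Hence, for any $u\in V$, both $(qu)'=q'u+a\varphi'u'$ and $(qu)^2/|\xi|$ are integrable. So the one-sided limits of $qu$ exist and are zero.

Thus our smooth solutions are classical solutions in the sense of \cite{KKL}, and by density the mild solutions are the same.
}
\end{remark}

\section{On Boundary Observability}
\label{S4}

For $T>0$ and smooth solutions $v,w$, set
\[
\Lambda_T(v,w)=(1-c)a(c)\int_0^T(v_xw_x)(t,c)\,dt+(d-1)a(d)\int_0^T(v_xw_x)(t,d)\,dt
\]
and $\Lambda_T(w)=\Lambda_T(w,w)$. We bound $\Lambda_T(w)$ from both sides by means of the sidewise energy
\[
F(x)=\int_0^Te(t,x)\,dt\ge0,\qquad\text{where}\quad e=w_t^2+aw_x^2.
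\]
Since the energy is conserved and $w_t$ vanishes at $c$ and $d$,
\begin{equation}
\label{4.1}
\int_\Omega F\,dx=2TE_w,\qquad(1-c)F(c)+(d-1)F(d)=\Lambda_T(w).
\end{equation}
For $x\ne1$, the equation gives $e_x=2w_tw_{tx}+2w_x(aw_x)_x-a'w_x^2=2(w_tw_x)_t-a'w_x^2$. Therefore
\begin{equation}
\label{4.2}
F'=2\big[w_tw_x\big]_0^T-a'\int_0^Tw_x^2\,dt\quad\text{on }\Omega_1\cup\Omega_2.
\end{equation}

\begin{lemma}
\label{L4.1}
There is a constant $C$, depending only on $a$, such that $\Lambda_T(w)\le C(1+T)E_w$ for all smooth solutions $w$.
\end{lemma}
\begin{proof}
On $K=[\frac{1+d}{2},d]$ the functions $1/a$ and $a'$ are bounded, so \eqref{4.2} gives $\int_K|F'|\,dx\le C(1+T)E_w$. Hence
\[
F(d)\le\frac1{|K|}\int_KF\,dx+\int_K|F'|\,dx\le C(1+T)E_w.
\]
The same argument applies to $F(c)$.
\end{proof}

By density, $w_x(\cdot,c),w_x(\cdot,d)\in L^2(0,T)$ are thus defined for every mild solution, and the lemma remains true for such solutions.

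\begin{theorem}
\label{T4.2}
Assume {\rm(H1)--(H2)}. For every mild solution $w$ and every $T>0$,
\begin{equation}
\label{4.3}
\Lambda_T(w)\ge\big[(2-\mu)T-4R\big]E_w.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{L4.1} we may take $w$ smooth. By \eqref{4.2} and (H2),
\[
(\xi F)'\ge F+\big[2\xi w_xw_t\big]_0^T-\mu\int_0^Taw_x^2\,dt,
\]
and the right-hand side is integrable over $\Omega$ by \eqref{2.1}. Lemma~\ref{L2.1} with $g=F$, together with \eqref{4.1} and \eqref{3.2}, yields
\begin{equation}
\label{4.4}
\Lambda_T(w)\ge(2-\mu)TE_w+\Big[\big(w_t,\,2\xi w_x+\tfrac\mu2w\big)\Big]_0^T.
\end{equation}
By Lemma~\ref{L2.2} with $\beta=\mu/2$, at each time the scalar product is at most $2R\|w_t\|\,\|w\|_V\le2RE_w$ in absolute value. This proves \eqref{4.3}.
\end{proof}

\begin{example}
{\rm
Let $c=0$, $d=2$, and $a(x)=|x-1|^p$ with $0<p<2$. Then $\mu=p$ and $R=1$, so $T_0=4/(2-p)$. The time found in \cite[Example~4.1]{KKL} is $T_a=T_0+\frac{p}{2-p}\min\{2,(2-p)^{-1/2}\}$.
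}
\end{example}

\section{On Boundary Null Controllability}
\label{S5}

Let $V'$ be the dual of $V$ with pivot space $L^2(\Omega)$, and let $\langle\cdot,\cdot\rangle$ be the duality pairing. We use the notion of solution of \cite[Definition~5.3]{KKL}.

\begin{definition}
Let $(y_0,y_1)\in L^2(\Omega)\times V'$ and $f_c,f_d\in L^2(0,T)$. A function $y\in C([0,T];L^2(\Omega))\cap C^1([0,T];V')$ solves \eqref{1.1}--\eqref{1.3} by transposition if, for every mild solution $w$ and every $s\in[0,T]$,
\begin{multline}
\label{5.1}
\langle y_t(s),w(s)\rangle-(y(s),w_t(s))=\langle y_1,w(0)\rangle-(y_0,w_t(0))\\
+a(c)\int_0^sf_c(t)w_x(t,c)\,dt-a(d)\int_0^sf_d(t)w_x(t,d)\,dt.
\end{multline}
\end{definition}

Existence and uniqueness follow in the usual way \cite{Lions}. The pair $(w(s),w_t(s))$ ranges over all of $V\times L^2(\Omega)$. So, by Lemma~\ref{L4.1}, identity \eqref{5.1} determines $(y(s),y_t(s))$ and bounds it by the norms of the data, uniformly in $s$. For $y_0,y_1\in D(A)$ and $f_c,f_d\in C_c^\infty(0,T)$, Duhamel's formula gives a solution after subtraction of a smooth lifting of \eqref{1.2} that vanishes near $x=1$. The general case follows by density.

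\begin{theorem}
\label{T5.2}
Assume {\rm(H1)--(H2)} and let $T>T_0=4R/(2-\mu)$. For any $(y_0,y_1)$ and $(z_0,z_1)$ in $L^2(\Omega)\times V'$, there are $f_c,f_d\in L^2(0,T)$ such that the solution of \eqref{1.1}--\eqref{1.3} satisfies $(y(T),y_t(T))=(z_0,z_1)$. In particular, the system is null controllable in time $T$.
\end{theorem}
\begin{proof}
By Lemma~\ref{L4.1} and Theorem~\ref{T4.2}, $\Lambda_T$ is a scalar product on the space of mild solutions, equivalent to the one given by the energy. By the Riesz theorem there is a mild solution $v$ such that
\[
\Lambda_T(v,w)=\langle y_1,w(0)\rangle-(y_0,w_t(0))-\langle z_1,w(T)\rangle+(z_0,w_t(T))
\]
for all $w$. Choose $f_c=(c-1)v_x(\cdot,c)$ and $f_d=(d-1)v_x(\cdot,d)$. For $s=T$, the last two terms of \eqref{5.1} add up to $-\Lambda_T(v,w)$. Hence
\[
\langle y_t(T)-z_1,w(T)\rangle-(y(T)-z_0,w_t(T))=0.
\]
Since $(w(T),w_t(T))$ is arbitrary, the claim follows.
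\end{proof}

It remains to compare hypotheses and constants. In \cite{KKL} one has $0\le c$ and $d\le2$, and (H1) holds. For certain points $x_i^*\in\Omega_i$, the number $\mu_i$ is defined as the supremum of $|\xi a'|/a$ between $x_i^*$ and $1$, and it is assumed that
\begin{equation}
\label{5.2}
\frac{a'}{a}\ge\frac{\mu_1}{\xi}\ \text{ on }[c,x_1^*],\qquad
\frac{a'}{a}\le\frac{\mu_2}{\xi}\ \text{ on }[x_2^*,d].
\end{equation}
With $\mu=\max\{\mu_1,\mu_2\}$, the controllability time is
\[
T_a=\frac{M_a}{2-\mu},\qquad M_a=\max\{4,C_a^2\}+\mu\min\{D_a,C_a\}.
\]
Here $\mu>0$, the value of the constant $D_a>0$ will not matter, and
\[
C_a^2=4\max\left\{\frac{(1-c)^{\mu_1}}{\min_{[c,x_1^*]}a},\ \frac{(1-x_1^*)^{\mu_1}}{a(x_1^*)},\ \frac{(d-1)^{\mu_2}}{\min_{[x_2^*,d]}a},\ \frac{(x_2^*-1)^{\mu_2}}{a(x_2^*)}\right\}.
\]
We now recover Theorems~4.3 and~5.5 of \cite{KKL}.

\begin{corollary}
\label{C5.3}
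In this setting, with $\mu<2$, every mild solution satisfies $\Lambda_T(w)\ge[(2-\mu)T-M_a]E_w$ for all $T>0$, and \eqref{1.1}--\eqref{1.3} is null controllable for all $T>T_a$.
\end{corollary}
\begin{proof}
Multiplying \eqref{5.2} by $\xi$ and using the definition of $\mu_i$, we get $\xi a'\le\mu_ia$ on all of $\Omega_i$. So (H2) holds. Since $1-c\le1$, $d-1\le1$, and $\mu_i<2$, the first and third entries in $C_a^2$ give $C_a\ge2R$. Hence $M_a>\max\{4,C_a^2\}\ge2C_a\ge4R$, and Theorems~\ref{T4.2} and~\ref{T5.2} apply.
\end{proof}

\begin{remark}
{\rm
Assuming $\mu<2$ loses nothing. In \cite[Proposition~2.2]{KKL} this inequality is stated as a consequence of further hypotheses: $a(1)=0$, $a$ is monotone on each side near $1$, the $\mu_i$ are also the one-sided limits of $|\xi a'|/a$ at $1$, and $|(\sqrt a)'|$ is unbounded and bounded away from zero. These imply $a\ge k\xi^2$ for some $k>0$. This excludes $\mu>2$, which would force $a=o(\xi^2)$ on one side. They do allow $\mu=2$, as the weight $\xi^2\ln^2|\xi|$ on $|\xi|\le1/10$ shows. In that case, however, $T_a=+\infty$ and the lower bound for $\Lambda_T$ is nonpositive, so there is nothing to prove.
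}
\end{remark}

\section{On the Minimal Controllability Time}
\label{S6}

The proof of the theorem of \cite{KKL} is now complete. As a supplement, we combine \eqref{4.4} with the classical sidewise estimate between characteristics \cite{FZ,Z}. Let
\[
\tau_i=\int_{\Omega_i}\frac{dx}{\sqrt{a(x)}},\qquad\tau=\max\{\tau_1,\tau_2\}.
\]
By (H2), $a/|\xi|^\mu$ is a nonincreasing function of $|\xi|$ on each $\Omega_i$. Comparison with its values at $c$ and $d$ gives $|\xi|^\mu\le Ca$ and $2\tau\le T_0$.

\begin{theorem}
\label{T6.1}
Assume {\rm(H1)--(H2)}. The conclusion of Theorem~{\rm\ref{T5.2}} holds for every $T>2\tau$. If $1/a\notin L^1(\Omega)$, or if $\tau_1=\tau_2$, then null controllability fails for every $T<2\tau$.
\end{theorem}
\begin{proof}
Let $T>2\tau$. In view of the proof of Theorem~\ref{T5.2}, it suffices to show that $E_w\le C\Lambda_T(w)$ for smooth $w$. Below, $C$ is independent of $w$ and $\varepsilon$. For $x\in\Omega_2$ put
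\[
\sigma(x)=\int_x^d\frac{ds}{\sqrt{a(s)}},\qquad G(x)=\int_{\sigma(x)}^{T-\sigma(x)}e(t,x)\,dt.
\]
The formula for $e_x$, the bound $2|w_tw_x|\le e/\sqrt a$, and (H2) give
\[
G'=\frac{e(\sigma,x)+e(T-\sigma,x)}{\sqrt a}+2\big[w_tw_x\big]_{\sigma}^{T-\sigma}-a'\int_\sigma^{T-\sigma}w_x^2\,dt\ge-\frac\mu\xi\,G.
\]
So $\xi^\mu G$ is nondecreasing, and $G(d)=F(d)$. The reflection $x\mapsto2-x$ gives the analogous statement on $\Omega_1$. With $I=(\tau,T-\tau)$, we obtain
\[
\int_Ie(t,x)\,dt\le C|\xi|^{-\mu}\Lambda_T(w),\quad x\ne1.
\]
We use this bound where $|\xi|>\varepsilon$, and \eqref{4.1} where $|\xi|\le\varepsilon$. Since $\xi^2w_x^2\le C|\xi|^{2-\mu}e$, we find
\[
\int_I\|\xi w_x\|^2\,dt\le CN,\qquad N:=\varepsilon^{2-\mu}E_w+\varepsilon^{-\mu}\Lambda_T(w).
\]
Choose $t_1$ in the first third of $I$ and $t_2$ in the last third with $\|\xi w_x(t_j)\|^2\le CN$. Inequality \eqref{4.4} on $(t_1,t_2)$ and Lemma~\ref{L2.2} yield
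\[
\tfrac13(2-\mu)|I|\,E_w\le\Lambda_T(w)+C\sqrt{E_wN}.
\]
Hence $E_w\le C(\Lambda_T(w)+N)$. For small $\varepsilon$, the term $C\varepsilon^{2-\mu}E_w$ is absorbed by the left-hand side, and the first assertion follows.

Now let $T<2\tau$. By reflection we may suppose that $\tau=\tau_2$. Choose $x_0\in\Omega_2$ with $\sigma(x_0)>T/2$, and a nonzero $\phi\in C_c^\infty(1,x_0)\subset D(A)$. Let $w$ be the mild solution with $w(T/2)=0$ and $w_t(T/2)=\phi$. It belongs to $C^1(\mathbb{R};D(A))\cap C^2(\mathbb{R};V)$. The equation is nondegenerate on $[x_0,d]$, so finite speed of propagation gives $w_x(\cdot,d)=0$ on $(0,T)$.

If $\tau_1=\tau_2$, the same reasoning gives $w_x(\cdot,c)=0$ on $(0,T)$. If $1/a\notin L^1(\Omega)$, the energy contained in $\Omega_1$ has time derivative $\lim_{x\nearrow1}aw_xw_t$, which is zero by Remark~\ref{R3.1}. Then $w$ vanishes in $\Omega_1$, and again $w_x(\cdot,c)=0$.

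In both cases the controls drop out of \eqref{5.1} for this $w$. Since $w\ne0$, there are data with $\langle y_1,w(0)\rangle\ne(y_0,w_t(0))$, and they cannot be driven to rest in time $T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACL}
{\sc F.~Alabau-Boussouira, P.~Cannarsa, and G.~Leugering}, {\em Control and stabilization of degenerate wave equations}, SIAM J. Control Optim., 55 (2017), pp.~2052--2087; arXiv:1505.05720.

\bibitem{AMS}
{\sc B.~Allal, A.~Moumni, and J.~Salhi}, {\em Boundary controllability for a degenerate and singular wave equation}, Math. Methods Appl. Sci., 45 (2022), pp.~11526--11544.

\bibitem{AST}
{\sc M.~Azzaoui, J.~Salhi, and M.~Tilioua}, {\em Boundary controllability for variable coefficients one-dimensional wave equation with interior degeneracy}, J. Appl. Anal. (2024), doi:10.1515/jaa-2023-0125.

\bibitem{BC}
{\sc J.~Bai and S.~Chai}, {\em Exact controllability of wave equations with interior degeneracy and one-sided boundary control}, J. Syst. Sci. Complex., 36 (2023), pp.~656--671.

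\bibitem{FZ}
{\sc F.~Fanelli and E.~Zuazua}, {\em Weak observability estimates for 1-D wave equations with rough coefficients}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 32 (2015), pp.~245--277.

\bibitem{Kato}
{\sc T.~Kato}, {\em Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

\bibitem{KKL}
{\sc P.~I. Kogut, O.~P. Kupenko, and G.~Leugering}, {\em On boundary exact controllability of one-dimensional wave equations with weak and strong interior degeneration}, arXiv:2103.08260, 2021.

\bibitem{Kom}
{\sc V.~Komornik}, {\em Exact Controllability and Stabilization: The Multiplier Method}, Masson, Paris, and Wiley, Chichester, 1994.

\bibitem{Lions}
{\sc J.-L. Lions}, {\em Exact controllability, stabilization and perturbations for distributed systems}, SIAM Rev., 30 (1988), pp.~1--68.

\bibitem{YG}
{\sc D.-H. Yang and B.-Z. Guo}, {\em Approximation of degenerate hyperbolic equations with interior degeneracy and applications to controllability}, arXiv:2605.09069, 2026.

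\bibitem{YZ}
{\sc D.-H. Yang and J.~Zhong}, {\em Shape-design approximation for a class of degenerate hyperbolic equations with a degenerate boundary point and its application to observability}, arXiv:2603.10428, 2026.

\bibitem{ZG}
{\sc M.~Zhang and H.~Gao}, {\em Null controllability of some degenerate wave equations}, J. Syst. Sci. Complex., 30 (2017), pp.~1027--1041.

\bibitem{Z}
{\sc E.~Zuazua}, {\em Exact controllability for semilinear wave equations in one space dimension}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 10 (1993), pp.~109--129.

\end{thebibliography}

\end{document}
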